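# A Sharp Phase Transition for Divergence of Communication-Efficient Sparse Classification on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate likelihood methods train a sparse classifier on partitioned data by combining a global gradient with the curvature of a single partition. They are known to diverge when partitions are small or the model has many nonzeros, and the damping that prevents this is found by trial. We determine the critical damping. For a fixed dataset partitioned at random, with no model for its features or labels, the full-data solution changes from unstable to stable as the damping crosses the value of an explicit convex program. The transition is sharp whenever every direction in the active feature space is seen by polylogarithmically many local samples. Without damping, and with many partitions, stability on any dataset requires about 11.66 local samples per nonzero weight, and this constant is attained. Our main tool is a formula for the smallest eigenvalue of a randomly subsampled Gram matrix. It remains asymptotically exact when the subsample size is proportional to the dimension, and it assumes only a fourth-moment bound on one-dimensional projections.

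## 1 Introduction

Linear classifiers are routinely trained on datasets too large for one machine. The samples are split over many nodes, and the cost of training then depends heavily on how often those nodes communicate.

The communication-efficient surrogate likelihood (CSL) keeps this cost low [2, 3, 4]. Each round collects one global gradient, and a main node supplies all higher-order information from its own samples. Lu et al. [1] scaled this approach to sparse logistic regression with millions of features. They found that it works well for very sparse models and breaks down as the model gains nonzeros or the partitions shrink. Their method, proxCSL, multiplies a damping parameter by ten whenever it detects this failure.

Existing theory does not locate the breakdown. It gives sufficient conditions for convergence, with unspecified constants, and verifies them under random design models. Such models describe correlated text or malware features poorly.

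In this work we first reduce stability of the update to a smallest eigenvalue (Lemma 1). We next compute that eigenvalue for a random subsample of an arbitrary set of vectors (Theorem 1). This result applies equally to subsampled Newton methods and other uses of row sampling. It gives the critical damping of proxCSL as a deterministic function of the dataset and the partition size (Theorem 2). Finally, we prove a sparsity limit that no dataset can exceed (Theorem 3), show that balanced data attain it, and derive the phase boundary for Gaussian features.

Our results concern exact updates near the full-data solution. They do not bound the number of rounds needed from a distant starting point.

## 2 Background and Related Work

### 2.1 Sparse logistic regression

Fix samples $x_1,\dots,x_N\in\mathbb R^d$ and labels $y_i\in\{0,1\}$. The full-data solution is

$$
w^*\in\arg\min_w\ \mathcal L(w)+\lambda\|w\|_1,\qquad
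\mathcal L(w)=\frac1N\sum_{i=1}^N\Big[\log(1+e^{x_i^\top w})-y_ix_i^\top w\Big].
$$

Let $S$ be its support and $s=|S|\ge1$. Write $\pi_i$ for the fitted probability of sample $i$, and set

$$
a_i=\sqrt{\pi_i(1-\pi_i)}\;x_{i,S}\in\mathbb R^s,\qquad H=\frac1N\sum_{i=1}^N a_ia_i^\top .
$$

Thus $H$ is the Hessian on the support. We assume throughout that $w^*$ is *regular*: $H\succ0$, and $|\partial_j\mathcal L(w^*)|<\lambda$ for $j\notin S$. In particular $s\le N$.

### 2.2 Communication-efficient updates

The data are split uniformly at random into $p\ge2$ partitions of size $n=N/p$. The main node holds $\mathcal D_1$. Its average loss is $\mathcal L_1$, and its Hessian on the support is $H_1=\frac1n\sum_{i\in\mathcal D_1}a_ia_i^\top$. With damping $\alpha\ge0$, the update is

$$
w^{(t+1)}\in\arg\min_w\ \mathcal L_1(w)+\big(\nabla\mathcal L(w^{(t)})-\nabla\mathcal L_1(w^{(t)})\big)^\top w+\lambda\|w\|_1+\frac\alpha2\|w-w^{(t)}\|_2^2 .\tag{1}
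$$

This update goes back to DANE [2]. Its sparse form was analyzed in [3, 4] for $n\gtrsim s^2\log d$, where $s$ is the sparsity of a generating model. The role of damping was studied in [5]. These works give sufficient conditions for reaching statistical accuracy from an initial estimator.

Exact constants are known for least squares with Gaussian or randomized Hadamard sketches [6]. Those sketches mix the samples, which partitioning does not. Candès and Sur [7] found a sharp transition of a different kind, for existence of the logistic maximum likelihood estimator under Gaussian design.

### 2.3 Smallest eigenvalues

For $n$ isotropic vectors in $\mathbb R^s$ with i.i.d. entries and finite fourth moment, the smallest sample covariance eigenvalue approaches $(1-\sqrt{s/n})^2$ [8]. Chafaï and Tikhomirov [9] obtain the same limit when the norms of high-rank projections concentrate. Under moment assumptions on one-dimensional projections alone, the bounds of [10, 11] are one-sided and lose constant factors.

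Free probability gives sharp bounds for general Gaussian matrices [12], with edges described by Lehner's variational formula [13]. These bounds extend to independent sums whose summands have small norm [14]. Our formula is a rank-one counterpart of Lehner's. A related fixed-point equation describes the mean of a subsampled inverse [15].

### 2.4 Challenges for predicting divergence

**No model for the data.** Both the support and the weights in $a_i$ depend on the entire dataset. We cannot assume independent entries or concentrated quadratic forms.

**Large summands.** Near the transition, one sample can contribute a matrix of constant norm to the whitened local Hessian. The error terms in [14] then do not vanish. To our knowledge, no earlier result identifies the edge for general data in this regime.

## 3 A divergence criterion for sparse CSL

**Stability.** We call $w^*$ *stable* if the iterates of (1) are unique and converge linearly to $w^*$ from every sufficiently close start. We call it *unstable* if there are a neighborhood $U$ and starts arbitrarily close to $w^*$ from which the iteration leaves $U$ or reaches a surrogate with no minimizer.

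For a symmetric matrix $B$, let

$$
\mu_\alpha(B)=\min_{u\ne0}\frac{u^\top Bu}{u^\top(H+\alpha I)u}.
$$

Stability will be decided by the sign of the random margin

$$
Z=\mu_\alpha\big(H_1+\alpha I-\tfrac12H\big).
$$

**The discounted Hessian.** For $K\succ0$, define

$$
\Psi(K)=\frac1N\sum_{i=1}^N\frac{a_ia_i^\top}{1+a_i^\top K^{-1}a_i/n}.
$$

Each sample is discounted according to its leverage relative to $K$. Our predictions for the margin and the critical damping are

$$
Z^*=\sup_{K\succ0}\mu_\alpha\big(\Psi(K)-K+\alpha I-\tfrac12H\big),\qquad
\alpha^*=\inf_{K\succ0}\lambda_{\max}\big(\tfrac12H+K-\Psi(K)\big).\tag{2}
$$

The sign of $Z^*$ is the sign of $\alpha-\alpha^*$. Neither quantity depends on the partition.

Both problems in (2) are convex programs. Indeed, $1/(a^\top K^{-1}a)=\min\{u^\top Ku:a^\top u=1\}$ is concave in $K$, and $t\mapsto t/(t+1/n)$ is concave and increasing. Hence $\Psi$ is concave and increasing in the semidefinite order.

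**Coverage.** The accuracy of the prediction is controlled by

$$
m_\alpha=n\cdot\min_{u\ne0}\frac{\big(u^\top(H+\alpha I)u\big)^2}{\frac1N\sum_i(a_i^\top u)^4}.
$$

This is the effective number of local samples that see the worst direction. For example, if $|a_i^\top u|$ is constant on a fraction $f$ of the data and zero elsewhere, that direction gives $nf$ when $\alpha=0$.

## 4 Theoretical Results

We begin by connecting the margin to the iteration.

**Lemma 1.** *If $Z>0$, then $w^*$ is stable. If $Z<0$, it is unstable.*

*Proof.* First suppose $H_1+\alpha I\succ0$. When $w^{(t)}=w^*$, the point $w^*$ satisfies the optimality conditions of (1), with strict inequalities off $S$. By the implicit function theorem, for nearby $w^{(t)}$ these conditions have a solution with the same support and signs, depending smoothly on $w^{(t)}$. This solution is the unique minimizer: the strict inequalities force every minimizer to be supported on $S$, where the objective is strictly convex.

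After one step the iterates therefore lie in $\mathbb R^S$. There the Jacobian of the update at $w^*$ is

$$
J=I-(H_1+\alpha I)^{-1}H .
$$

Its eigenvalues are real and less than $1$. They all exceed $-1$ if $Z>0$, and one is below $-1$ if $Z<0$. The linearization criterion for smooth maps gives both claims.

Otherwise $\alpha=0$ and $H_1u=0$ for some nonzero $u\in\mathbb R^S$, so $Z<0$. The local loss is then constant along $u$. Start from $w^*+\tau u$ with $\tau\ne0$. At any point having the signs of $w^*$ on $S$, the surrogate has derivative

$$
u^\top\big(\nabla\mathcal L(w^*+\tau u)-\nabla\mathcal L(w^*)\big)\ne0
$$

along $u$. No such point is a minimizer, however small $\tau$ is. ∎

To compute $Z$ we use two published inequalities.

**Fact A** (Efron–Stein and [16, Corollary 3]). Let $F$ be a function of independent variables, and let $F_j'$ be its value after resampling the $j$th. Put $V=\sum_j\mathbb E'(F_j'-F)_+^2$, where $\mathbb E'$ averages over the resampled copy. Then $\operatorname{Var}F\le\mathbb EV$. If $V\le\sigma^2$ almost surely, then $\mathbb P(F<\mathbb EF-x)\le e^{-x^2/(4\sigma^2)}$.

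**Fact B** (matrix Freedman inequality [17]). Let $Y_t$ be symmetric $s\times s$ martingale differences with $\|Y_t\|\le R$ and $\sum_t\mathbb E_{t-1}Y_t^2\preceq vI$. Then

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_tY_t\Big)\ge x\Big)\le s\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
$$

In Theorems 1–3, $C$ denotes an absolute constant.

**Theorem 1 (the lower edge of a subsample).** *Let $s\le N$ and $2\le p\le N$. Let $A$ be symmetric with $\|A\|\le1$, and let $v_1,\dots,v_N\in\mathbb R^s$ satisfy*

$$
\sum_iv_iv_i^\top\preceq I,\qquad p\sum_i(v_i^\top u)^4\le\sigma^2\|u\|^4\quad\text{for all }u.\tag{3}
$$

*Let $\xi_i$ be independent, equal to $p$ with probability $1/p$ and to $0$ otherwise. Set*

$$
M=A+\sum_i\xi_iv_iv_i^\top,\qquad Z=\lambda_{\min}(M),
$$

$$
Z^*=\sup_{K\succ0}\lambda_{\min}\Big(A-K+\sum_i\frac{v_iv_i^\top}{1+p\,v_i^\top K^{-1}v_i}\Big).
$$

*Then $\operatorname{Var}Z\le\sigma^2$ and $|\mathbb EZ-Z^*|\le C\sigma^{1/3}\log N$.*

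The lower bound reveals one sample at a time behind a moving barrier. That idea comes from [18] and was applied to sample covariances in [9, 10], using a scalar barrier. Compensating a resolvent so that it becomes a martingale also appears in [19]. Here the barrier is a matrix. The main new step is to cap the inverse at $1/\eta$ and show that the accumulated cost of doing so is only $O(\sqrt\eta\log N)$ in operator norm. The upper bound adapts the leave-one-out argument of [20].

*Proof.* Put $\Lambda=1+\log N$ and $\varepsilon=\sigma^{1/3}\Lambda$. Both $\mathbb EZ$ and $Z^*$ lie in $[-1,2]$, so we may assume that $\varepsilon$ is below a small absolute constant. Indices with $v_i=0$ contribute nothing and are ignored whenever we divide.

**Step 1: concentration.** Let $u$ be a unit eigenvector of $M$ for the eigenvalue $Z$. Resampling $\xi_j$ raises $Z$ by at most $\xi_j'(v_j^\top u)^2$. Since $\mathbb E\xi_j^2=p$, condition (3) gives $V\le\sigma^2$. By Fact A,

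$$
\operatorname{Var}Z\le\sigma^2,\qquad \mathbb P(Z<\mathbb EZ-x)\le e^{-x^2/(4\sigma^2)}.\tag{4}
$$

**Step 2: a capped inverse.** Let $\eta=\sigma^{2/3}$ and fix $K\succeq\eta I$. Restricting the supremum defining $Z^*$ to such $K$ loses at most $\eta$, because any $K$ can be replaced by $K+\eta I$.

Reveal the indices and their variables $\xi_j$ in an independent, uniformly random order. Start from $G_0=K^{-1}$. Suppose index $j$ is revealed at step $t$. Write $G=G_{t-1}$ and

$$
q=v_j^\top Gv_j,\qquad r_j=\frac1{1+pq},\qquad c=\frac{\xi_j-r_j}{1+q(\xi_j-r_j)}.
$$

Since $qr_j\le1/p\le1/2$, the matrix $G^{-1}+(\xi_j-r_j)v_jv_j^\top$ is positive definite. By Sherman–Morrison, its inverse is

$$
G'=G+X_t,\qquad X_t=-c\,Gv_jv_j^\top G .
$$

Obtain $G_t$ from $G'$ by lowering every eigenvalue above $1/\eta$ to $1/\eta$. Thus $0\prec G_t\preceq I/\eta$ at all times.

Let $R_t=G_t^{-1}-(G')^{-1}$. For $g>1/\eta$ we have $\eta-1/g\le\eta^2(g-1/\eta)$, so $0\preceq R_t\preceq\eta^2(G'-G_t)$. Telescoping $G_t^{-1}$ and $G_t$ respectively gives

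$$
K+\sum_j(\xi_j-r_j)v_jv_j^\top+\sum_tR_t=G_N^{-1}\succ0,\tag{5}
$$

$$
\sum_tR_t\preceq\eta^2\Big(G_0+\sum_tX_t\Big).\tag{6}
$$

Condition on the past and on $j$, and write $r=r_j$. If $\xi_j=p$, then $0\le c\le pr$. If $\xi_j=0$, then $-2r\le c\le0$. These bounds and a direct calculation of the mean give

$$
|c|\le pr,\qquad \mathbb Ec^2\le3pr^2,\qquad
\mathbb Ec=\frac{qr^2}{(1-qr)(1+q(p-r))}\ge0.\tag{7}
$$

**Step 3: the cost of the cap.** We have $\|Gv_j\|^2\le q/\eta$ and $prq\le1$. Hence (7) implies

$$
\|X_t\|\le\frac1\eta,\qquad \mathbb E_{\xi_j}X_t^2\preceq\frac3\eta\,Gv_jv_j^\top G,\qquad \mathbb E_{\xi_j}X_t\preceq0 .
$$

The index $j$ is uniform among the $N-t+1$ remaining indices. By (3),

$$
\sum_t\mathbb E_{t-1}X_t^2\preceq\sum_t\frac{3\,G_{t-1}^2}{\eta(N-t+1)}\preceq\frac{3\Lambda}{\eta^3}I .
$$

Apply Fact B to $X_t-\mathbb E_{t-1}X_t$, with $R=2/\eta$ and $x=6\Lambda\eta^{-3/2}$. Except with probability $se^{-2\Lambda}\le e^{-2}$, we obtain $\sum_tX_t\preceq xI$. Then (6) gives

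$$
\sum_tR_t\preceq7\Lambda\sqrt\eta\;I.\tag{8}
$$

**Step 4: the discounts stay near their initial values.** Fix $i$ and let $b_t=v_i^\top G_tv_i$. Put $u=G_{t-1}v_i/\sqrt{b_{t-1}}$, so that $\|u\|^2\le1/\eta$. Capping can only lower $b_t$, so

$$
b_t\le b_{t-1}(1+Y_t),\qquad Y_t=-c\,(v_j^\top u)^2 .
$$

By (3) and (7),

$$
\mathbb E_{t-1}Y_t\le0,\qquad Y_t\le\frac{2\sigma}\eta,\qquad
\mathbb E_{t-1}Y_t^2\le\frac{3\sigma^2}{\eta^2(N-t+1)} .
$$

Let $\theta=\eta/(2\sigma)$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$
\mathbb E_{t-1}e^{\theta Y_t}\le\exp\Big(\frac{3}{4(N-t+1)}\Big).
$$

By the maximal inequality for nonnegative supermartingales, all partial sums of $\theta Y_t$ are at most $3\Lambda$, except with probability $e^{-2\Lambda}$. Take a union bound over $i$. Except with probability $e^{-2}$, we have $b_t\le b_0e^{6\sigma\Lambda/\eta}$ for all $i$ and $t$. Consequently

$$
r_j\ge\frac1{1+p\,v_j^\top K^{-1}v_j}-\frac{6\sigma\Lambda}\eta\quad\text{for all }j.\tag{9}
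$$

Combining (5), (8) and (9), with probability at least $1/2$,

$$
M\succeq A-K+\sum_j\frac{v_jv_j^\top}{1+p\,v_j^\top K^{-1}v_j}-13\varepsilon I .
$$

The variance bound in (4) converts this into a bound on $\mathbb EZ$, at a cost of $2\sigma$. Taking the supremum over $K$ gives $\mathbb EZ\ge Z^*-16\varepsilon$.

**Step 5: a candidate for the reverse inequality.** Adding a multiple of $I$ to $A$ shifts $Z$ and $Z^*$ equally. We may therefore assume $\mathbb EZ=2\varepsilon$ and $\|A\|\le3$. By (4) and the smallness of $\sigma$,

$$
\delta:=\mathbb P(Z<\varepsilon)\le\exp\big(-\Lambda^2\sigma^{-4/3}/4\big)\le(\sigma/N)^{10}.
$$

From now on, let $G=M^{-1}$ if $M\succeq\varepsilon I$, and $G=0$ otherwise. Since $\|M\|\le3N$, we have $\mathbb EG\succeq I/(4N)$. Define

$$
K=(\mathbb EG)^{-1},\qquad Q_i=v_i^\top Gv_i,\qquad q_i=\mathbb EQ_i,
$$

$$
\bar r_i=\frac1{1+pq_i},\qquad B=A+\sum_i\bar r_iv_iv_i^\top .
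$$

Then $Z^*\ge\lambda_{\min}(B-K)$, so it suffices to show that $B$ is close to $K$.

We first bound $\operatorname{Var}Q_i$. Resample $\xi_j$ to obtain $M'$ and $Q_i'$. Suppose both $M$ and $M'$ are at least $\varepsilon I$. Evaluating $Q_i'=\max_u(2v_i^\top u-u^\top M'u)$ at $u=Gv_i$ gives

$$
Q_i-Q_i'\le\xi_j'(v_j^\top Gv_i)^2 .
$$

If $M$ fails that bound, then $Q_i=0$. The matrix $M'$ fails it with probability $\delta$, and always $Q_i\le\|v_i\|^2/\varepsilon\le4Nq_i/\varepsilon$.

Apply Fact A to $-Q_i$, using (3) and $\|Gv_i\|^2\le Q_i/\varepsilon$:

$$
\operatorname{Var}Q_i\le\frac{\sigma^2}{\varepsilon^2}\mathbb EQ_i^2+\frac{16N^3\delta}{\varepsilon^2}q_i^2
\le\frac{\sigma^2}{\varepsilon^2}\big(\operatorname{Var}Q_i+2q_i^2\big).
$$

Thus $\operatorname{Var}Q_i\le4\sigma^2q_i^2/\varepsilon^2$.

Let $G^{(i)}$ and $g_i$ be the values of $G$ and $Q_i$ with $\xi_i$ set to zero. They are independent of $\xi_i$. Because $\mathbb P(\xi_i=0)\ge1/2$,

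$$
\|g_i/q_i-1\|_{L^2}\le\frac{3\sigma}\varepsilon,\qquad
\mathbb P(G^{(i)}=0)\le2\delta,\qquad
\mathbb E(v_i^\top G^{(i)}u)^2\le2\,\mathbb E(v_i^\top Gu)^2\tag{10}
$$

for every fixed $u$.

**Step 6: the candidate is nearly a fixed point.** When $G^{(i)}\ne0$, Sherman–Morrison gives $v_i^\top G=v_i^\top G^{(i)}/(1+\xi_ig_i)$. Also $\mathbb E[MG]=(1-\delta)I$. Therefore

$$
I-BK^{-1}=\delta I+\sum_iv_i\,\mathbb E\big[(\xi_i-\bar r_i)v_i^\top G\big]
=\sum_iv_i\,\mathbb E\big[e_i\,v_i^\top G^{(i)}\big]+E,
$$

where $\|E\|\le\delta+2N^2\delta/\varepsilon$ and

$$
e_i=\mathbb E_{\xi_i}\frac{\xi_i-\bar r_i}{1+\xi_ig_i}
=\frac1{1+pg_i}-\frac1{1+pq_i}+\frac{\bar r_ig_i}{1+pg_i}.
$$

Condition (3) implies $\|v_i\|^2\le\sigma$, so $g_i\le\sigma/\varepsilon$. Hence $|e_i|\le|g_i/q_i-1|+\sigma/\varepsilon$, and $\|e_i\|_{L^2}\le4\sigma/\varepsilon$.

For unit vectors $u,u'$, Cauchy–Schwarz and (10) give

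$$
\Big|\sum_i(v_i^\top u')\,\mathbb E\big[e_i\,v_i^\top G^{(i)}u\big]\Big|
\le\frac{4\sigma}\varepsilon\Big(\sum_i(v_i^\top u')^2\Big)^{1/2}\Big(2\,\mathbb E\sum_i(v_i^\top Gu)^2\Big)^{1/2}
\le\frac{4\sqrt2\,\sigma}{\varepsilon^2}.
$$

It follows that $\|I-BK^{-1}\|\le6\sigma/\varepsilon^2\le6\varepsilon$. The matrix $BK^{-1}$ is similar to $K^{-1/2}BK^{-1/2}$, so $B\succeq(1-6\varepsilon)K$.

Since $B\preceq4I$, this gives $K\preceq8I$ and then $B-K\succeq-48\varepsilon I$. Thus $Z^*\ge-48\varepsilon=\mathbb EZ-50\varepsilon$. ∎

We now return to the notation of Section 3.

**Theorem 2 (the phase transition).** *Fix a dataset with a regular solution and a damping $\alpha\ge0$. Let $\varepsilon_\alpha=Cm_\alpha^{-1/6}\log N$.*

1. *With probability at least $1-2m_\alpha^{-2/3}$ over the partition, $|Z-Z^*|\le\varepsilon_\alpha$. On this event, $w^*$ is stable if $Z^*>\varepsilon_\alpha$ and unstable if $Z^*<-\varepsilon_\alpha$.*
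2. *The critical damping of the realized partition is $\alpha_c=\lambda_{\max}(H/2-H_1)$. With probability at least $1-2m_0^{-2/3}$, it satisfies $|\alpha_c-\alpha^*|\le\varepsilon_0\|H\|$.*

*Proof.* Let $T=(H+\alpha I)^{-1/2}$. Apply Theorem 1 with

$$
v_i=Ta_i/\sqrt N,\qquad A=T(\alpha I-H/2)T,\qquad\sigma^2=1/m_\alpha .
$$

The substitution $K\mapsto TKT$ identifies the two definitions of $Z^*$. When $\{i:\xi_i=p\}=\mathcal D_1$, the two definitions of $Z$ also agree. Under independent sampling, Chebyshev's inequality gives $|Z-\mathbb EZ|\le\sigma^{1/3}$ except with probability $\sigma^{4/3}=m_\alpha^{-2/3}$.

It remains to pass to a sample of size exactly $n$. The margin $Z$ is nondecreasing in the sampled set. Under independent sampling, that set is uniform given its size, and $n$ is a median of its size. Each tail probability for a uniform $n$-set is therefore at most twice the corresponding tail under independent sampling. Lemma 1 completes part 1.

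For part 2, $Z$ has the sign of $\alpha-\alpha_c$. Repeat the argument with $v_i=a_i/\sqrt{N\|H\|}$, $A=-H/(2\|H\|)$ and $\sigma^2=1/m_0$. ∎

The error tends to zero once $m_\alpha\gg\log^6N$. Some logarithmic coverage is necessary. Suppose the $a_i$ are equally many copies of each of $s$ orthogonal vectors, with $n\approx\frac12s\log s$. Then $m_0=n/s$, and at $\alpha=0$ we have $Z^*\to1/2$. Yet by the coupon collector bound, the main node misses some direction with high probability, which gives $Z=-1/2$.

## 5 Results

We now derive explicit thresholds in terms of $\rho=s/n$, the number of nonzeros per local sample.

### 5.1 A sparsity limit for every dataset

The first bound needs no coverage condition. Define

$$
\rho_p=\Big(1-\sqrt{\tfrac12(1-1/p)}\Big)^2,\qquad \rho_\infty=\tfrac32-\sqrt2\approx\frac1{11.66}.
$$

**Theorem 3.** *Let $\alpha=0$ and $0<\Delta\le1$. On every dataset with a regular solution and $\rho\ge\rho_p+\Delta$, the solution is unstable with probability at least $1-C/(\Delta^3n)$.*

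The proof uses a Jensen step like the one Mourtada [21] uses to bound the expected trace of an inverse sample covariance.

*Proof.* Change coordinates so that $H=I$. List the samples in uniformly random order, with $\mathcal D_1$ first. Let

$$
B_k=\frac1n\sum_{i\le k}a_ia_i^\top,\qquad\Omega_k=\{B_k\succeq I/2\}.
$$

By Lemma 1 it suffices to bound $\mathbb P(\Omega_n)$. We may assume that $\Delta^3n$ is large.

Let $\varepsilon$ be a small constant multiple of $\Delta$, and put $z=1/2-\varepsilon$. The events $\Omega_k$ increase with $k$. Hence some $k$ with $n<k\le n+\lceil\varepsilon n\rceil$ satisfies $\mathbb P(\Omega_k\setminus\Omega_{k-1})\le1/(\varepsilon n)$. Put $\nu=k/n\le1+2\varepsilon$ and $\beta=1-\nu/p$.

On $\Omega_j$, define $G_j=(B_j-zI)^{-1}$, so that $0\prec G_j\preceq I/\varepsilon$. The identity $\operatorname{tr}(B_kG_k)=s+z\operatorname{tr}G_k$ and exchangeability give

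$$
\mathbb E\Big[\Big(\rho+\frac zn\operatorname{tr}G_k\Big)\mathbf 1_{\Omega_k}\Big]
=\nu\,\mathbb E\Big[\frac{a_k^\top G_ka_k}n\mathbf 1_{\Omega_k}\Big].\tag{11}
$$

On $\Omega_k$ we have $a_k^\top G_ka_k/n\le\|B_kG_k\|\le1/(2\varepsilon)$.

On $\Omega_{k-1}$ the same quantity equals $q/(1+q)$, where $q=a_k^\top G_{k-1}a_k/n$. Given the first $k-1$ samples, $q$ has mean at most $\tau=\operatorname{tr}G_{k-1}/(\beta n)$. By Jensen's inequality, $q/(1+q)$ has conditional mean at most $\tau/(1+\tau)$. Moreover $\operatorname{tr}G_k\ge\operatorname{tr}G_{k-1}-1/\varepsilon$, because $G_{k-1}-G_k$ has rank at most one and norm at most $1/\varepsilon$.

For all $\tau\ge0$,

$$
\frac{\nu\tau}{1+\tau}-z\beta\tau\le\big(\sqrt\nu-\sqrt{z\beta}\big)^2\le\rho_p+C\varepsilon .
$$

Substituting these bounds into (11) yields

$$
\mathbb P(\Omega_{k-1})\Big(\rho-\rho_p-C\varepsilon-\frac1{\varepsilon n}\Big)\le\frac\nu{2\varepsilon^2n}.
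$$

The bracket is at least $\Delta/2$, and $\Omega_n\subseteq\Omega_{k-1}$. ∎

For scale, $\rho_pn$ is about 710 nonzeros in the *amazon7* experiment of [1] with 128 partitions. It is about 80 for *ember-1M* with 512 partitions. These figures ignore the finite-sample slack $\Delta$.

### 5.2 Data with balanced leverage

**Corollary 1.** *If $h=\max_i a_i^\top(H+\alpha I)^{-1}a_i/n<1$, then $Z^*\ge(1-\sqrt h)^2-\frac12$.*

*Proof.* Take $K=\kappa(H+\alpha I)$ with $\kappa=\sqrt h-h\le1/4$. Then $\Psi(K)\succeq H/(1+h/\kappa)=(1-\sqrt h)H$. Hence

$$
\Psi(K)-K+\alpha I-\tfrac12H\succeq\big((1-\sqrt h)^2-\tfrac12\big)H+\tfrac34\alpha I ,
$$

which implies the claim. ∎

With sufficient coverage, any damping that brings $h$ a fixed amount below $\rho_\infty$ therefore stabilizes the update. At $\alpha=0$, the quantities maximized in $h$ have average exactly $\rho$. If $h=\rho+o(1)$, $m_0\gg\log^6N$ and $p\to\infty$, then Corollary 1 and Theorem 3 meet. The transition occurs at $\rho_\infty$, whatever the dependence among the features.

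### 5.3 Gaussian features

Let $g$ be standard normal, $\omega(t)=e^t/(1+e^t)^2$ and $\phi(t)=t/(1+t)-t/2$. Define

$$
\rho_c(\gamma)=\max_{\tau\ge0}\ \mathbb E\,\phi\big(\tau\,\omega(\gamma g)\big).
$$

**Corollary 2.** *Let the $x_i$ be i.i.d. $\mathcal N(0,\Sigma)$ with any $\Sigma\succ0$, and let the labels and $\lambda$ be arbitrary. Let $n\to\infty$, with $p$ and $d$ polynomially bounded in $n$ and $p\ge n^c$ for some $c>0$. Suppose the solution is regular, $s/n\to\rho\in(0,\infty)$ and $w^{*\top}\Sigma w^*\to\gamma^2<\infty$ in probability. Then, with probability tending to one, the solution is stable under undamped updates if $\rho<\rho_c(\gamma)$ and unstable if $\rho>\rho_c(\gamma)$.*

*Proof.* For each fixed support $S$, the vectors $z_i=\Sigma_{SS}^{-1/2}x_{i,S}$ are standard Gaussian. There are $e^{O(n\log n)}$ supports of size between $\rho n/2$ and $2\rho n$. With probability tending to one, two estimates hold for all of them.

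First, Chevet's inequality and Gaussian concentration [22] give

$$
\max_{\|u\|=1}\sum_i(z_i^\top u)^4=O(N+n^2\log^2n).\tag{12}
$$

Second, let $f_\tau(a,b)$ be bounded and jointly Lipschitz, with $\tau$ in a compact interval. Uniformly in $\tau$ and $\|w\|\le\gamma+1$,

$$
\frac1N\sum_if_\tau\big(w^\top z_i,\|z_i\|^2/s\big)z_iz_i^\top=\mathbb E\big[f_\tau(w^\top z,1)zz^\top\big]+o(1)\tag{13}
$$

in operator norm, and likewise without the factors $z_iz_i^\top$ and $zz^\top$. To see this, apply Bernstein's inequality to each fixed quadratic form. A deviation of fixed size has probability $e^{-\Omega(N)}$. Polynomially fine nets over all parameters have $e^{O(n\log n)}$ points, and $N\gg n\log n$. Replacing $\|z\|^2/s$ by $1$ in the expectation costs $O(s^{-1/2})$.

At $\alpha=0$, both $Z^*$ and $m_0$ are invariant under linear changes of coordinates, so we work with the $z_i$. Let $e$ be the unit vector along $\Sigma_{SS}^{1/2}w_S^*$. Put $g=e^\top z$, $W=\omega(\gamma g)$ and $W_i=\pi_i(1-\pi_i)$.

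By (13), $H=\mathbb E[Wzz^\top]+o(1)$ has eigenvalues bounded away from $0$ and $\infty$. By (12), $1/m_0=O(1/n+\log^2n/p)$. The error in Theorem 2 therefore vanishes, and it remains to bound $Z^*$ away from zero.

**Below the threshold.** Let $\tau$ attain $\rho_c(\gamma)$, and put $\psi=W/(1+\tau W)-W/2$. Then $\mathbb E\psi=\rho_c/\tau>\rho/\tau$. Since $W$ is nonincreasing in $|g|$, there is $g_0\ge0$ with $(g^2-g_0^2)\psi\ge0$. Together with $\mathbb E\psi>0$, this gives $\mathbb E[g^2\psi]>0$.

Choose $0<\kappa<\mathbb E[g^2\psi]$, taking $\kappa=\rho/\tau$ if $\gamma=0$. Set

$$
K=\frac\rho\tau(I-ee^\top)+\kappa\,ee^\top .
$$

If $\gamma>0$, then $W_i(e^\top z_i)^2$ is uniformly bounded. In either case,

$$
W_iz_i^\top K^{-1}z_i/n=\tau W_i\|z_i\|^2/(\rho n)+O(1/n).
$$

By (13), $\Psi(K)-H/2-K=\mathbb E[\psi zz^\top]-K+o(1)$. The matrix $\mathbb E[\psi zz^\top]-K$ has eigenvalues $\mathbb E\psi-\rho/\tau$ and $\mathbb E[g^2\psi]-\kappa$, both positive. Thus $Z^*$ is bounded below by a positive constant.

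**Above the threshold.** Suppose $Z^*\ge-o(1)$ along a subsequence. Then some $K\succ0$ satisfies $\Psi(K)-H/2-K\succeq-o(1)I$. Let $\Gamma$ be the inverse of the compression of $K$ to $e^\perp$, extended by zero. Then $\Gamma\preceq K^{-1}$ and $\operatorname{tr}(\Gamma K)=s-1$.

Put $t_i=z_i^\top\Gamma z_i/n$ and $\tau=\operatorname{tr}\Gamma/n$. Taking the trace against $\Gamma/n$ gives

$$
\frac1N\sum_i\phi(W_it_i)\ge\frac{s-1}n-o(1)\,\tau .
$$

We have $\phi(t)\le1-t/2$, and the average of $W_it_i$ is at least $\lambda_{\min}(H)\tau$. Hence $\tau$ is bounded. By concavity,

$$
\phi(W_it_i)\le\phi(\tau W_i)+W_i\phi'(\tau W_i)(t_i-\tau).
$$

The last term has average $o(1)$ by (13), because $g$ is independent of the projection of $z$ onto $e^\perp$. Therefore $\rho\le\mathbb E\phi(\tau W)+o(1)\le\rho_c(\gamma)+o(1)$, a contradiction. ∎

The boundary depends on the covariance, labels and penalty only through $\rho$ and $\gamma$. It equals $\rho_\infty$ at $\gamma=0$ and is strictly lower for $\gamma>0$, since $\phi$ attains its maximum $\rho_\infty$ at a single point.

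## 6 Conclusion

We have identified the damping at which the full-data solution becomes stable under sparse CSL updates. It is given by a convex program, with no model for the features or labels. With many partitions, undamped updates require about 11.66 local samples per nonzero on every dataset, and that many suffice when leverage is balanced and coverage is adequate.

Three questions remain open. The first is the size of the basin of attraction, which determines whether a one-shot estimator is a good enough start. The second is the exact threshold when some active features occur only a bounded number of times on each node. The third is the case of a bounded number of partitions: since $m_\alpha\le p/h^2$, the error in Theorem 2 vanishes near the transition only when $p$ grows at least polylogarithmically.
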